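# OPTIMAL ACCURACY OF JACKKNIFE VARIANCE ESTIMATORS WITH FEW REPLICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a statistical functional of real observations whose influence curve has bounded variation and whose Fréchet remainder is of order $1+\gamma$, $0<\gamma\le1$. We determine, up to constants, the minimax error in estimating its asymptotic variance from $m$ evaluations on subsamples. If up to a fixed fraction of the $n$ observations is deleted without looking at the data, the error is $m^{-3/2}+n^{-\gamma/2}$, and ordinary random subsamples attain it. The exponent $3/2$ becomes $2$ if the subsamples may depend on the data, and $5/2$ if they may also depend on earlier evaluations. In these two cases the exact dependence on the number of deleted observations is also found. All the lower bounds hold within the class of convex M-estimators.

*Keywords:* Jackknife; Minimax lower bound; Bounded variation; M-estimators.

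## 1. Introduction

The delete-$d$ jackknife estimates the asymptotic variance of a point estimator $\hat\theta=T(F_n)$ by recomputing $\hat\theta$ with $d$ of the $n$ observations left out (Shao and Wu, 1989). Shao (1988) proved that if $T$ is Fréchet differentiable in the sup-norm and $d$ is a fixed fraction of $n$, then $m\approx n^\delta$ random subsamples give a consistent estimator for every $\delta>0$. That estimator is a sample variance of $m$ replicates, so it carries a Monte Carlo error of order $m^{-1/2}$. To make this comparable with a sampling error of order $n^{-1/2}$, one needs about $n$ replicates, which is the cost of the delete-1 jackknife.

The order $m^{-1/2}$ recurs in recent work. Li, Ertefaie and van der Laan (2026) obtain it for the jackknife with $m$ groups. For fixed $m$, He and Lam (2024) show that batching, the grouped jackknife and the cheap bootstrap give asymptotically shortest unbiased confidence intervals, among homogeneous intervals computed from the replicate values. A procedure may, however, also use the observations in each subsample. Linear approximations to $\hat\theta$ have long served as control variates (Davison, Hinkley and Schechtman, 1986; Efron, 1990), and Hesterberg and Ellis (1999) proposed ways to compute them from fewer than $n$ evaluations. To our knowledge, the best accuracy possible with $m$ evaluations has not been determined.

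In this paper we determine it for real observations, an influence curve of bounded variation and a remainder of order $1+\gamma$ (Section 2). Bounded variation is also assumed in Shao's treatment of M-estimators. Keeping the random subsamples and changing only the final formula turns $m^{-1/2}$ into $m^{-3/2}$. Choosing the subsamples from the ranks gives $m^{-2}$, and two follow-up evaluations give $m^{-5/2}$. No procedure of the respective kind does better. When $\gamma=1$, root-$n$ accuracy therefore costs $n^{1/3}$, $n^{1/4}$ and $n^{1/5}$ evaluations in the three cases. Section 3 treats M-estimators.

Several tools are borrowed. Recovery of a function from random linear measurements goes back to Kashin (1977), and we use the sketch of Charikar, Chen and Farach-Colton (2004). Removing a pilot approximation before estimating a quadratic quantity is the idea of Meyer, Musco, Musco and Woodruff (2021). Perturbing $F_n$ by about $n^{-1/2}$ appears in Hong and Li (2018). Gaussian priors are a standard route to lower bounds for randomized algorithms (Heinrich, 1992), and Heinrich (2024) finds gaps between adaptive and nonadaptive algorithms for a different problem.

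## 2. The main results

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $F$ on $\mathbf R$, with empirical distribution $F_n$. For $s\subset\{1,\dots,n\}$, let $F_{ns}$ be the empirical distribution of $\{X_i:i\in s\}$. The functional $T$ is defined on a convex set of distributions containing $F$ and the point masses. Write $\hat\theta=T(F_n)$ and $\hat\theta_s=T(F_{ns})$, and let $V$ denote total variation. Fix $0<\gamma\le1$ and $L\ge2$.

**Definition.** (i) The pair $(T,F)$ belongs to $\mathcal C(\gamma,L)$ if there is a function $\phi$ with $E\phi(X_1)=0$ and $V(\phi)\le L$ such that $R(G)=T(G)-T(F)-\int\phi\,dG$ satisfies
$$|R(G)|\le L\|G-F\|_\infty^{1+\gamma}\quad\text{whenever }\|G-F\|_\infty\le1/L. \tag{2.1}$$
The asymptotic variance of $n^{1/2}\hat\theta$ is then $\sigma^2=E\phi^2(X_1)\le L^2$.

(ii) An $(m,d)$-*procedure* is a measurable rule which is given the data and independent random numbers, but not $T$ or $F$. It requests at most $m$ values $\hat\theta_s$, each $s$ omitting at most $d$ indices, and returns an estimate $\hat\sigma^2$. It is of

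- *type 1* if the subsets depend only on the random numbers;
- *type 2* if they may also depend on the data;
- *type 3* if each may also depend on the values already returned.

In every case $\hat\sigma^2$ may use all the available information.

Shao's estimator is of type 1, as are the grouped jackknife and balanced half-sampling. Define
$$r_j=\inf_{\text{type }j}\ \sup_{(T,F)\in\mathcal C(\gamma,L)}E|\hat\sigma^2-\sigma^2|,\qquad j=1,2,3,$$
so that $r_1\ge r_2\ge r_3$. Put $\rho_1=3/2$, $\rho_2=2$ and $\rho_3=5/2$. The positive constants $c$, $C$, $n_0$ and those implied by $\asymp$ depend only on $\gamma$ and $L$, and in Theorem 1 also on $\lambda$.

**Theorem 1.** Let $d=\lfloor\lambda n\rfloor$ for a fixed $\lambda\in(0,1)$. For all $n\ge n_0$ and $m\ge1$,
$$r_1\asymp m^{-3/2}+n^{-\gamma/2}.$$
This order is attained using $\hat\theta$ and subsets drawn independently and uniformly from those of size $n-d$.

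**Theorem 2.** For all $n\ge n_0$, $m\ge1$ and $1\le d<n$,
$$r_2\asymp\min\Big\{1,\ m^{-2}+n^{-\gamma/2}+\frac{n^{(1-\gamma)/2}}{d}\Big\},$$
$$r_3\asymp\min\Big\{1,\ m^{-5/2}+n^{-\gamma/2}+\frac{n^{(1-\gamma)/2}}{d}\Big\}.$$
The second order is attained by a procedure in which only the last two subsets depend on earlier values.

For example, take $\gamma=1$ and $m\asymp n^\delta$. With type 1 and $d=\lfloor\lambda n\rfloor$, an error $O(n^{-1/2})$ is possible if and only if $\delta\ge1/3$. With types 2 and 3 it is possible if and only if $\liminf d/\sqrt n>0$ and, respectively, $\delta\ge1/4$ and $\delta\ge1/5$.

The proofs rest on four lemmas, of which the first two give the lower bounds. We write $\|\cdot\|$ for the Euclidean or $L^2[0,1)$ norm and $\|\cdot\|_1$ for the $\ell_1$ norm. By "$K$ cells" we mean the intervals $[(i-1)/K,i/K)$, $i\le K$.

**Lemma 1.** For all $n$, $m$, $d$ and $j$, $\ r_j\ge c\,m^{-\rho_j}$.

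**Proof.** Let $F$ be uniform on $[0,1)$, $K=2m+18$ and $H=\{p\in\mathbf R^K:\sum p_i=0\}$. For $p\in H$, let $\phi$ equal $p_i$ on the $i$th of $K$ cells and zero outside $[0,1)$, and let $T(G)=\int\phi\,dG$. Then $R=0$ and $\sigma^2=\|p\|^2/K$.

Give $p$ the prior
$$p=\kappa(\mu+\xi/K),\qquad\kappa=1/28,$$
where $\xi$ is standard normal in $H$. The vector $\mu$ is independent of $\xi$ and depends on the type:

- for type 1, $\mu=(1,\dots,1,-1,\dots,-1)$;
- for type 2, $\mu=e_J-K^{-1}(1,\dots,1)$, where $e_J$ is a uniformly chosen coordinate vector;
- for type 3, $\mu=0$.

In each case $V(\phi)\le\kappa(4+2\|\xi\|_1/K)$. Since $E\|\xi\|_1\le K$, we have $V(\phi)\le1$ with probability at least $11/12$.

The $v$th value returned is $\langle w_v,p\rangle$, where $w_v$ lists the cell masses of the $v$th subsample. Let $W$ be the subspace of $H$ orthogonal to all the $w_v$, with orthogonal projection $P_W$. Its dimension $q$ satisfies $q\ge m+17\ge(K-1)/2$.

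Condition on the data, the random numbers, $\mu$ and the returned values. Then $\xi-P_W\xi$ is known and $P_W\xi$ is standard normal in $W$. This follows by induction on the requests: each direction is determined by the preceding information, and it reveals at most one further orthogonal coordinate of $\xi$. Hence, conditionally,
$$\sigma^2=\text{constant}+\kappa^2K^{-3}Y,$$
where $Y$ is chi-square with $q$ degrees of freedom and noncentrality $\nu^2=K^2\|P_W\mu\|^2$.

The characteristic function of $Y$ has modulus
$$(1+4t^2)^{-q/4}\exp\{-2\nu^2t^2/(1+4t^2)\}.$$
Its integral is at most $Cq^{-1/2}$. Splitting at $|t|=1$ shows that it is also at most $C/\nu$. So the conditional density of $\sigma^2$ is bounded by
$$CK^3(q+\nu^2)^{-1/2}. \tag{2.2}$$
For type 3 this is at most $CK^{5/2}$.

For the other two types we claim that $E\|P_W\mu\|^2\ge\|\mu\|^2/2$. For type 2, $W$ is independent of $J$, and averaging over $J$ gives $q/K\ge(K-1)/(2K)=\|\mu\|^2/2$. For type 1, the cell labels of the observations are i.i.d. uniform and independent of the subsets. The law of $W$ is thus invariant under permutations of the coordinates. It follows that $EP_W$ is $Eq/(K-1)$ times the projection on $H$, which proves the claim.

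Since $\|P_W\mu\|\le\|\mu\|$, the event $\|P_W\mu\|^2\ge\|\mu\|^2/4$ has probability at least $1/3$. On it, $\nu^2\ge cK^3$ for type 1 and $\nu^2\ge cK^2$ for type 2. For every type, therefore, (2.2) is at most $CK^{\rho_j}$ with probability at least $1/3$.

As $\hat\sigma^2$ is fixed by the conditioning, $P(|\hat\sigma^2-\sigma^2|\ge cK^{-\rho_j})\ge1/6$ for small $c$. This event and $V(\phi)\le1$ occur together with probability at least $1/12$. Some $p$ with $V(\phi)\le1$ thus has risk at least $cK^{-\rho_j}/12$. □

**Lemma 2.** For $n\ge n_0$ and all $m$ and $d$,
$$r_3\ge c\,n^{-\gamma/2}\qquad\text{and}\qquad r_3\ge c\min\{1,n^{(1-\gamma)/2}/d\}.$$

**Proof.** Let $u(G)=G(0)-1/2$, and let $F^u$ put mass $1/2+u$ at $0$ and the rest at $1$. For $T(G)=h(u(G))$ and $F=F^u$, we have $V(\phi)=|h'(u)|$ and $\sigma^2=h'(u)^2(1/4-u^2)$.

First take $h(t)=t+t_+^{1+\gamma}/(1+\gamma)$ and $u_1=n^{-1/2}/8$. Both $(T,F^0)$ and $(T,F^{u_1})$ belong to $\mathcal C(\gamma,L)$, and their variances differ by at least $u_1^\gamma/4$. The chi-square divergence between the two laws of the sample is $(1+4u_1^2)^n-1\le e^{1/16}-1$, so their total variation distance is below $1/2$. The functional is the same in both cases, and Le Cam's two-point bound gives the first assertion.

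The second assertion follows from the first if $d>\sqrt n/64$. Otherwise put
$$\ell=8d/n,\qquad J=\lceil1/(\ell\sqrt n)\rceil,\qquad a=J\ell,\qquad\eta=\min\{1,n^{(1-\gamma)/2}/d\}.$$
Then $J\ge8$ and $n^{-1/2}\le a\le2n^{-1/2}$. Let $w$ be the continuous function which vanishes outside $[a,2a]$ and, inside, has slope $-1$ within $\ell/4$ of a multiple of $\ell$ and slope $1$ elsewhere. Take $F=F^0$ and, for $\alpha\in[0,1]$,
$$h_{0,\alpha}(t)=\alpha+t,\qquad h_{1,\alpha}(t)=\alpha+(1+\eta)t+\eta w(t).$$
On the support of $w$,
$$\eta|w(t)|\le2\eta d/n\le2|t|^{1+\gamma}.$$
Both families therefore lie in $\mathcal C(\gamma,L)$. Their variances are $1/4$ and $(1+\eta)^2/4$, which differ by at least $\eta/2$.

Let $A$ be the event that $|u(F_n)-i\ell|\le\ell/8$ for some integer $i$ with $J<i<2J$. There are at least $\sqrt n/(16d)$ such intervals. Each contains at least $2d$ possible values of $u(F_n)$, and each value has probability at least $cn^{-1/2}$ by the de Moivre–Laplace theorem. Hence $P(A)\ge c$.

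Deleting at most $d$ observations moves $u(F_n)$ by at most $d/n=\ell/8$. On $A$, every permitted subsample thus has $|u(F_{ns})-i\ell|\le\ell/4$. On this interval
$$h_{1,\alpha}=h_{0,\alpha+\eta i\ell},$$
and $\eta i\ell\le1/2$ for $n\ge n_0$. For fixed data in $A$ and fixed random numbers, the procedure gives the same output for these two functionals. Its errors in the two families, integrated over $\alpha\in[0,1]$, consequently add up to at least $\eta/4$. Taking expectations gives $r_3\ge P(A)\eta/8$. □

For the upper bounds, identify $x\in\mathbf R^N$ with the function equal to $\sqrt N x_i$ on the $i$th of $N$ cells. This preserves inner products. Let $V(x)$ be the variation of that function on $[0,1)$, and let $H_N$ be the subspace of functions with mean zero.

**Lemma 3.** Let $a_1,\dots,a_b$ be i.i.d. random vectors such that, for every $x\in H_N$, the variable $\langle a_1,x\rangle$ has second moment $\|x\|^2$ and sub-Gaussian norm at most $B\|x\|$. Let $\mathcal K\subset H_N$ be a compact convex set on which $V\le2L$. Given numbers $y_v$, let $\hat x$ be the minimizer of $\sum_v(y_v-\langle a_v,\cdot\rangle)^2$ over $\mathcal K$ having smallest norm. With probability at least $1-2e^{-cb}$, for all $x\in\mathcal K$ and all $y_1,\dots,y_b$,
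$$\|\hat x-x\|\le\frac Cb+4\Big\{\frac1b\sum_{v=1}^b(y_v-\langle a_v,x\rangle)^2\Big\}^{1/2}.$$
Here $c$ and $C$ depend only on $B$ and $L$.

**Proof.** We use the matrix deviation inequality of Liaw, Mehrabian, Plan and Vershynin (2017). For a bounded set $U\subset H_N$ and $t\ge0$, it states that with probability at least $1-2e^{-t^2}$,
$$\sup_{u\in U}\Big|\Big(\sum_v\langle a_v,u\rangle^2\Big)^{1/2}-\sqrt b\,\|u\|\Big|\le CB^2\Big\{w(U)+t\sup_{u\in U}\|u\|\Big\}.$$
Here $w(U)=E\sup_{u\in U}\langle\xi,u\rangle$, with $\xi$ standard normal.

Take $U=\{u\in H_N:\|u\|\le1,\ V(u)\le\tau\}$. Each member is a difference of two nondecreasing functions with values in $[0,2\tau]$. The $L^2$ entropy of $U$ at radius $\delta$ is therefore at most $C\tau/\delta$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Dudley's entropy integral gives $w(U)\le C\sqrt\tau$.

Choose $\tau=t^2=cb$, with $c$ so small that the deviation is at most $\sqrt b/2$. By homogeneity, every $u\in H_N$ then satisfies
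$$\|u\|\le V(u)/\tau+2\Big(b^{-1}\sum_v\langle a_v,u\rangle^2\Big)^{1/2}.$$
Apply this to $u=\hat x-x$. We have $V(u)\le4L$, and the definition of $\hat x$ gives $\sum\langle a_v,u\rangle^2\le4\sum(y_v-\langle a_v,x\rangle)^2$. □

Now fix $(T,F)\in\mathcal C(\gamma,L)$. Order the observations, breaking ties by index, and let $z_i=\phi(X_{(i)})$, with average $\bar z$. Let $f$ equal $z_i-\bar z$ on the $i$th of $n$ cells. Then $\int f=0$, $V(f)\le L$ and $|f|\le L$. As $\|f\|^2$ is the empirical variance of bounded i.i.d. variables,
$$E\big|\|f\|^2-\sigma^2\big|\le Cn^{-1/2}. \tag{2.3}$$
If $s$ omits the $k$ observations whose ranks lie in $D$, then
$$(n-k)(\hat\theta-\hat\theta_s)=\sum_{i\in D}(z_i-\bar z)+(n-k)\{R(F_n)-R(F_{ns})\}. \tag{2.4}$$
We also use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $P(\sqrt n\|F_n-F\|_\infty>t)\le Ce^{-2t^2}$.

For the next lemma and the proof of Theorem 2, put
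$$k=\min(d,\lfloor\sqrt n\rfloor),\qquad\varepsilon=\frac{n^{(1-\gamma)/2}}k,\qquad\Delta=1+\sqrt n\|F_n-F\|_\infty,\qquad\omega=3L\Delta^2\varepsilon.$$
Note that $\varepsilon\ge1/k$ and $\varepsilon\asymp n^{-\gamma/2}+n^{(1-\gamma)/2}/d$.

**Lemma 4.** Let $g$ be constant on each of $K\le k$ cells. From $\hat\theta$ and at most two further values $\hat\theta_s$, one can compute a number which differs from $\int fg$ by at most $\omega\int|g|$ whenever $\Delta\le\sqrt n/L$. The subsets omit $k$ observations each and depend only on $g$ and the ranks. One further value is enough if $g\ge0$.

**Proof.** Treating the positive and negative parts separately, we may assume that $g$ is a probability density. Then $g\le K\le n/k$.

Let $Q$ be its quantile function and $t_i=Q((i-1/2)/k)$, $i\le k$. Consecutive $t_i$ are at least $1/n$ apart, so they fall in distinct members of the $n$ cells. Delete the observations with the corresponding ranks, and compute $(n-k)(\hat\theta-\hat\theta_s)/k$.

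By (2.4), this equals $k^{-1}\sum f(t_i)$ plus a remainder term. The sum is a Riemann sum for $\int_0^1f\circ Q=\int fg$. Its error is at most $L/k$, because $V(f\circ Q)\le L$. Since $\|F_{ns}-F_n\|_\infty\le k/n$, both $F_n$ and $F_{ns}$ are within $\Delta/\sqrt n$ of $F$. By (2.1), the remainder term is at most
$$2L(n/k)(\Delta/\sqrt n)^{1+\gamma}\le2L\Delta^2\varepsilon.\qquad\square$$

**Proof of Theorem 1.** The lower bound follows from Lemmas 1 and 2. For the upper bound, return $0$ if $m\le2$. Otherwise let $b=\min\{\lfloor(m-1)/2\rfloor,n\}$, and request $\hat\theta$ and $2b$ independent random subsamples $s_v$ of size $n-d$.

Let $D_v$ be the set of ranks omitted by $s_v$. Given the data, the $D_v$ are independent uniform subsets of size $d$. Put $c_n^2=n(n-1)/\{d(n-d)\}$, which is bounded, and
$$a_v=c_n\big(1_{D_v}(i)-d/n\big)_{i\le n},\qquad y_v=c_n(n-d)n^{-1/2}(\hat\theta-\hat\theta_{s_v}).$$

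These vectors satisfy the hypotheses of Lemma 3. The variance formula for simple random sampling gives $E\langle a_v,x\rangle^2=\|x\|^2$ on $H_n$. The inclusion indicators are negatively associated (Joag-Dev and Proschan, 1983). With Hoeffding's lemma, this yields
$$Ee^{t\langle a_v,x\rangle}\le e^{c_n^2t^2\|x\|^2/8}$$
for all real $t$ and every vector $x$ with nonnegative entries. Splitting a general $x$ into positive and negative parts gives the sub-Gaussian bound.

Let $x\in H_n$ represent $f$. Let $\Omega$ be the event that $F_n$ and all the $F_{ns_v}$ are within $1/L$ of $F$. Each subsample is itself an i.i.d. sample, so DKW gives $P(\Omega^c)\le Cne^{-cn}$. By (2.4) and (2.1), on $\Omega$,
$$|y_v-\langle a_v,x\rangle|\le\zeta_v:=C\sqrt n\big(\|F_n-F\|_\infty^{1+\gamma}+\|F_{ns_v}-F\|_\infty^{1+\gamma}\big).$$
Again by DKW, $E\zeta_v^2\le Cn^{-\gamma}$.

Compute $\hat x$ from the first $b$ subsamples, with $\mathcal K=\{x'\in H_n:V(x')\le L\}$. Since $\|\hat x-x\|\le2L$ always, Lemma 3 gives
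$$E\|\hat x-x\|\le C(b^{-1}+n^{-\gamma/2}).$$
Define $\hat\sigma^2$ by truncating to $[0,L^2]$ the quantity
$$\frac1b\sum_{v=b+1}^{2b}y_v^2-\Big\{\frac1b\sum_{v=b+1}^{2b}\langle a_v,\hat x\rangle^2-\|\hat x\|^2\Big\}. \tag{2.5}$$
The first term is essentially the delete-$d$ jackknife estimator, and the second is a control variate.

On $\Omega$, replacing $y_v$ by $\langle a_v,x\rangle$ changes (2.5) by at most $b^{-1}\sum(2|\langle a_v,x\rangle|\zeta_v+\zeta_v^2)$. This bound has expectation at most $Cn^{-\gamma/2}$. After the replacement, (2.5) minus $\|x\|^2$ equals
$$\frac1b\sum_{v=b+1}^{2b}\big\{\langle a_v,x-\hat x\rangle\langle a_v,x+\hat x\rangle-\langle x-\hat x,x+\hat x\rangle\big\}.$$
Given the data and $\hat x$, the summands are i.i.d. with mean zero. Their variance is at most $C\|x-\hat x\|^2$, by the sub-Gaussian bound on fourth moments. The average therefore has expected absolute value at most $Cb^{-1/2}E\|x-\hat x\|$.

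With (2.3), the risk is at most $C(b^{-3/2}+n^{-\gamma/2})$, which is of the stated order. □

**Proof of Theorem 2.** The lower bounds again follow from Lemmas 1 and 2. For the upper bounds, let $\rho=\rho_j$ with $j=2$ or $3$, and put
$$b=\min\{\lfloor m/8\rfloor,\lfloor\varepsilon^{-1/\rho}\rfloor\}.$$
If $b=0$, returning $0$ suffices. Otherwise $\varepsilon\le b^{-\rho}\le C(m^{-\rho}+\varepsilon)$, so it is enough to achieve risk $Cb^{-\rho}$. Let $K=b\lfloor b^{\rho-1}\rfloor$. Then $b^\rho/2\le K\le b^\rho\le k$.

Fix data with $\Delta\le\sqrt n/L$, and let $E_*$ denote expectation over the random numbers. Note that $\omega\le C\Delta^2b^{-\rho}$.

Let $f_b$ and $f_K$ be obtained by averaging $f$ over $b$ and $K$ cells. Averaging does not increase variation, and
$$\|f-f_b\|^2\le L^2/b,\qquad\|f-f_K\|^2\le L^2/K.$$
With $x=f_K-f_b$, orthogonality gives
$$0\le\|f\|^2-\|f_b\|^2-\|x\|^2\le L^2/K. \tag{2.6}$$
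Moreover, $x$ belongs to
$$\mathcal K=\{x'\in H_K:V(x')\le2L,\ \|x'\|\le L/\sqrt b\}.$$
If $a\in\mathbf R^K$ represents the function $g$, then $\langle a,x\rangle=\int f(g-g_b)$, where $g_b$ is $g$ averaged over $b$ cells. By Lemma 4, two evaluations measure $\langle a,x\rangle$ with error at most
$$2\omega\int|g|=2\omega\|a\|_1/\sqrt K. \tag{2.7}$$

*Step 1.* Measure the $b$ values of $f_b$ by Lemma 4, each with error at most $\omega$. The average $Q_1$ of their squares satisfies
$$\big|Q_1-\|f_b\|^2\big|\le2L\omega+\omega^2\le C\Delta^4b^{-\rho}.$$

*Step 2.* Measure $\langle a_v,x\rangle$ for $b$ independent vectors of random signs. By (2.7), each error is at most $2\omega\sqrt K\le C\Delta^2/b$, since $\rho\ge2$. Lemma 3 gives $\hat x\in\mathcal K$ such that $u=x-\hat x$ satisfies
$$E_*\|u\|^2\le C\Delta^4b^{-2}. \tag{2.8}$$

*Step 3.* Independently of Step 2, form a $b\times K$ matrix $S$ by putting a random sign in one uniformly chosen row of each column, with zeros elsewhere. Expanding in the signs shows that, for fixed vectors $p$ and $p'$,
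$$E_*\langle Sp,Sp'\rangle=\langle p,p'\rangle,\qquad\operatorname{Var}_*\langle Sp,Sp'\rangle\le2\|p\|^2\|p'\|^2/b. \tag{2.9}$$
Measure the $b$ entries of $Sx$, obtaining $y=Sx+\zeta$. The number $N_i$ of nonzero entries in row $i$ is binomial$(K,1/b)$, and $|\zeta_i|\le2\omega N_i/\sqrt K$ by (2.7). Hence
$$E_*\|\zeta\|^2\le4\omega^2(1+K/b)\le C\Delta^4b^{-\rho-1}. \tag{2.10}$$
No subset requested so far depends on a returned value.

*Type 2.* Put $Q_2=\|y\|^2-\|S\hat x\|^2+\|\hat x\|^2$. Then
$$Q_2-\|x\|^2=\{\langle Su,S(x+\hat x)\rangle-\langle u,x+\hat x\rangle\}+2\langle Sx,\zeta\rangle+\|\zeta\|^2.$$
Both $\|x\|$ and $\|\hat x\|$ are at most $L/\sqrt b$. By (2.8)–(2.10) and the Cauchy–Schwarz inequality, the expected absolute values of the three terms are at most $C\Delta^4$ times $b^{-2}$, $b^{-2}$ and $b^{-3}$.

*Type 3.* Use two more evaluations to obtain a measurement $y_0$ of $\langle\hat x,x\rangle$. By (2.7), its error is at most $2L\omega$. Put $Q_2=\|y-S\hat x\|^2+2y_0-\|\hat x\|^2$. Then
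$$Q_2-\|x\|^2=\{\|Su\|^2-\|u\|^2\}+2\langle Su,\zeta\rangle+\|\zeta\|^2+2(y_0-\langle\hat x,x\rangle).$$
The corresponding bounds are $C\Delta^4$ times $b^{-5/2}$, $b^{-11/4}$, $b^{-7/2}$ and $b^{-5/2}$.

In both cases let $\hat\sigma^2$ be $Q_1+Q_2$ truncated to $[0,L^2]$. At most $5b+3\le m$ evaluations have been used. By (2.6),
$$E_*\big|Q_1+Q_2-\|f\|^2\big|\le C\Delta^4b^{-\rho}.$$
DKW gives $E\Delta^4\le C$, and hence also $P(\Delta>\sqrt n/L)\le C/n$. With (2.3) and $n^{-1/2}\le\varepsilon\le b^{-\rho}$, the risk is at most $Cb^{-\rho}$. □

Two comments on the scope of these results are in order. First, Lemma 1 does not use the fact that $T$ is evaluated on subsamples. For type 1 its proof applies to any reweighting chosen independently of the data, including the bootstrap. For types 2 and 3 it applies to evaluations at arbitrary distributions.

Second, the theorems count evaluations of $T$, not the arithmetic of the least squares fit. The procedures use $L$, and those of Theorem 2 also use $\gamma$. The least favourable functionals depend on $n$, $m$ and $d$, as is usual in minimax statements.

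## 3. Applications to M-estimators

Let $\psi(x,t)$ be nondecreasing in $t$, so that it is the derivative of a convex criterion, and put $\Lambda_G(t)=\int\psi(x,t)\,dG(x)$. The M-functional $T(G)$ is a point at which $\Lambda_G$ changes sign. Write $\theta=T(F)$. The following conditions are quantitative versions of those in Section 3 of Shao (1988). For some positive $A$, $\beta$ and $t_0$, and all $|t-\theta|\le t_0$,
$$\begin{gathered}V(\psi(\cdot,\theta))\le A,\qquad V(\psi(\cdot,t)-\psi(\cdot,\theta))\le A|t-\theta|^\gamma,\\ |\Lambda_F(t)-\beta(t-\theta)|\le A|t-\theta|^{1+\gamma}.\end{gathered} \tag{3.1}$$

**Proposition 1.** (i) Under (3.1), $(T,F)\in\mathcal C(\gamma,L)$ with $\phi=-\psi(\cdot,\theta)/\beta$, for an $L$ depending only on $A$, $\beta$, $t_0$ and $\gamma$.

(ii) The lower bounds in Theorems 1 and 2 remain true if the supremum is restricted to convex M-functionals satisfying (3.1) with $A=2$, $t_0=1$ and $1/2\le\beta\le1$.

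**Proof.** (i) Let $\delta=\|G-F\|_\infty>0$ and $t_G=\theta+\int\phi\,dG$. We use the inequality $|\int g\,d(G-F)|\le V(g)\delta$. It gives $|t_G-\theta|\le A\delta/\beta$. Together with (3.1), it shows that for small $\delta$ and $|t-t_G|\le\delta$,
$$|\Lambda_G(t)-\beta(t-t_G)|\le C_1\delta^{1+\gamma},$$
where $C_1$ depends only on $A$, $\beta$ and $\gamma$. For sufficiently small $\delta$, the points $t_G\pm2C_1\delta^{1+\gamma}/\beta$ lie in this range, and $\Lambda_G$ has opposite signs at them. So $T(G)$ lies between them, which is (2.1).

(ii) The functionals in Lemma 1 correspond to $\psi(x,t)=t-\phi(x)$, with $\beta=1$. Those in Lemma 2 correspond to
$$\psi(x,t)=h^{-1}(t)-1\{x\le0\}+1/2,$$
with $\beta=1/h'(u)\in[1/2,1]$. The first two conditions in (3.1) are immediate. The third holds because each $h$ has slope at least $1$ on $\mathbf R$ and satisfies
$$|h(v)-h(u)-h'(u)(v-u)|\le2|v-u|^{1+\gamma}$$
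for all $v$, at the values of $u$ used in Lemma 2. □

Huber's location estimator has $\psi(x,t)=\max\{-a,\min(a,t-x)\}$, for which $V(\psi(\cdot,t)-\psi(\cdot,\theta))\le2|t-\theta|$. It satisfies (3.1) with $\gamma=1$ whenever $F$ has a bounded density and $F(\theta+a)>F(\theta-a)$. For it, and for every other estimator satisfying (3.1) with $\gamma=1$, an error of order $n^{-1/2}$ is reached with $O(n^{1/5})$ refits, each omitting at most $\sqrt n$ observations. By part (ii), neither order can be reduced uniformly over such estimators.
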